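# Statistical Inference for a Regression Coefficient with $b$ Bits of Memory per Covariate: The Exact Efficiency Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** Online methods for inference on a linear functional of a regression parameter store $O(d)$ real numbers, although the target is a single number. We determine how much statistical precision each bit of this memory buys. Consider Gaussian linear regression with $d$ standardized controls, unknown covariance, and signal-to-noise ratios at most one. Given $d^{1+\delta}\le t\le d^{1/\delta}$ observations, the best one-pass estimator of a coefficient that retains $bd$ bits has minimax efficiency exactly
$$\max\Big\{(1-2^{-b})^2,\ \tfrac12(1-4^{-b})^2\Big\}$$
relative to the classical information bound. For the noise variance, the efficiency is exactly $(1-4^{-b})^2$. In the misspecified linear model, we deduce that the rate $t^{-1/2}$ is attainable if and only if the memory is $\Omega(d)$ bits. Semiparametric efficiency is attainable if and only if it is $\omega(d)$ bits. The lower bound is an information inequality for arbitrary streaming algorithms. The matching procedure recovers its nuisance estimates from the stream whenever it needs them, and it yields data-driven confidence intervals.

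## 1. Introduction

Small memory is one of the main reasons to base inference on stochastic gradient descent (SGD). Least squares stores a $d\times d$ matrix, whereas SGD stores a vector. Agrawalla, Balasubramanian and Ghosal [1] showed that this saving is compatible with inference in growing dimension. They construct a confidence interval for one linear functional of the projection parameter from $t\gtrsim d^{1+\delta}$ observations, in one pass and with $O(d)$ memory. Their interval is wider than the classical one by a diverging factor.

Their procedure maintains several $d$-dimensional vectors in order to report one number. This leads to a basic question: *what is the shortest interval that a given amount of memory permits?* Classical efficiency theory gives the answer when memory is unlimited. We give the answer when memory is proportional to the dimension, which turns out to be the scale at which efficiency rises from zero to one.

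We observe i.i.d. copies $Z_1,\dots,Z_t$ of $Z=(D,Y,X)\in\mathbb R^{2+d}$. Here $Y$ is the response, $D$ is the covariate of interest, and $X$ contains the controls. The target is the coefficient $\tau$ in
$$(\tau,\beta):=\arg\min_{\tau',\beta'}\mathbb E(Y-\tau'D-\beta'^\top X)^2 .$$
A general linear functional reduces to this case by rotating the covariates. Put
$$A:=\mathbb E[XX^\top],\quad \gamma:=A^{-1}\mathbb E[XD],\quad \tilde D:=D-\gamma^\top X,\quad \epsilon:=Y-\tau D-\beta^\top X,$$
and let $\sigma_D^2:=\mathbb E\tilde D^2$ and $\sigma^2:=\mathbb E\epsilon^2$. The efficient (sandwich) variance for $\tau$ is $v^*:=\mathbb E[\tilde D^2\epsilon^2]/\sigma_D^4$.

**Our Contributions.**

1. We find the efficiency bound under a memory constraint (Theorem 2.3).

   ***Informal Statement.*** *Suppose that $Z$ is Gaussian, the controls are standardized, $|\beta|\le\sigma$ and $|\gamma|\le\sigma_D$. Among one-pass estimators with $bd$ bits of memory, the minimax asymptotic variance of $\sqrt t(\hat\tau-\tau)$ is $v^*/\mathsf e(b)$, where*
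   $$\mathsf e(b):=\max\Big\{(1-2^{-b})^2,\ \tfrac12(1-4^{-b})^2\Big\}.\tag{1}$$

   One, two, four and eight bits per covariate give efficiencies of about $28\%$, $56\%$, $88\%$ and $99\%$. The two branches of (1) cross at $b_0:=\log_2(1+\sqrt2)\approx1.27$.

2. We construct root-$t$ confidence intervals that use $bd$ bits, for any $b>0$. They require only moment and nondegeneracy conditions, and the linear model may be misspecified (Theorem 2.2). Together with the lower bound, this gives the memory thresholds for the root-$t$ rate and for efficiency, with no logarithmic gaps (Corollary 2.4).

### 1.1. Related Works

**Inference for projection parameters.** Averaged SGD is efficient in fixed dimension [15]. In growing dimension, bias correction gives root-$t$ inference when $d=o(t^{2/3})$ [7], and more recently when $d\log^2t=o(t)$ [6]. These bias corrections use $d\times d$ matrices. The method of [1] uses $O(d)$ real numbers. None of these works gives a lower bound in terms of memory.

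**Estimation with limited memory.** See [4] for a survey. Tradeoffs between memory and samples are known for learning a regression vector [22, 23], for nonparametric regression [16], and for detection and other high-dimensional problems [8, 10, 28]. Three recent works are close to ours.

- Wu, Wang and Deng [24] show that estimating an entire mean vector at the optimal sample size needs order $d\log d$ bits.
- Zhao et al. [27] prove a nearly linear classical memory bound for a scalar functional of a sparse linear system, given a nearly linear number of sampled entries.
- The streaming entropy bound of [29], like ours, controls the Fisher information in the final state after the nuisance is disclosed.

These results concern orders of magnitude. We know of no earlier exact efficiency bound for a functional with a high-dimensional nuisance under a memory constraint. Fisher information and efficiency have also been studied under communication or quantization constraints [3, 12, 13, 26], where the receiver can keep every message.

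**Techniques.** Our lower bound uses the information measure of Braverman, Garg and Woodruff [5], and a greedy conditioning argument in the spirit of correlation rounding [17]. It also uses an auxiliary variable that separates the data from the nuisance, as in Wyner's common information [25] and the common-randomness reduction of [12].

Our estimator starts from the residual-on-residual moment [18]. It combines Savitch's recursion [21], randomly shifted rounding [14, 20], the helper data of fuzzy extractors [9], and random spherical codes [19].

## 2. The Efficiency Bound for One-Pass Inference

We first state the assumptions. We then give the lower and upper bounds and combine them.

### 2.1. Assumptions

An *$S$-bit procedure* has states $M_i\in\{0,1\}^S$, with $M_0$ fixed and
$$M_i=F_i(M_{i-1},Z_i,\omega).$$
Its output is a function of $(M_t,\omega)$. The maps $F_i$ are arbitrary measurable functions, and $\omega$ is a random seed independent of the data. Thus only the information carried from one observation to the next is charged.

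**Assumption 2.1.** Let $\Sigma:=\mathbb E[ZZ^\top]$, and fix $\kappa>1$ and $r>0$.

(i) **Assumption-Lean Class.** $\mathcal P(\kappa)$ consists of the laws satisfying
$$\kappa^{-1}I\preceq\Sigma\preceq\kappa I,\qquad \mathbb E(v^\top Z)^8\le105\kappa^4|v|^8\ \text{ for all }v,\qquad \mathbb E[\tilde D^2\epsilon^2]\ge\kappa^{-2}.$$

(ii) **Gaussian Class.** $\mathcal G(\kappa,r)$ consists of the centered Gaussian laws satisfying
$$\kappa^{-1}I\preceq\Sigma\preceq\kappa I,\qquad \max_j\mathbb EX_j^2\le1,\qquad |\beta|^2\le r\sigma^2,\qquad |\gamma|^2\le r\sigma_D^2 .$$
This is a subset of $\mathcal P(\kappa)$.

(iii) **Growth Rates.** We have $d\to\infty$ and $d^{1+\delta}\le t\le d^{1/\delta}$, for an arbitrarily small fixed $\delta>0$.

**Comparison with prior assumption-lean works.** Condition (i) is of the same kind as the conditions in [1, 6, 7]. It requires neither sparsity, nor a known covariance, nor a linear conditional mean. Condition (ii) fixes the scale of the nuisance vectors, which an exact constant must depend on.

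As is usual in asymptotic minimax theory, we truncate the quadratic loss. Define
$$\underline{\mathcal V}_\tau(b,r):=\sup_{\kappa,\Lambda}\ \liminf_{d\to\infty}\ \inf_{\hat\tau}\ \sup_{\mathcal G(\kappa,r)}\mathbb E\min\Big\{\frac{t(\hat\tau-\tau)^2}{v^*},\Lambda\Big\},$$
where the infimum is over $\lfloor bd\rfloor$-bit procedures. Define $\overline{\mathcal V}_\tau$ with $\limsup$ in place of $\liminf$, and write $\mathcal V_\tau$ when the two agree. Define $\underline{\mathcal V}_\sigma$, $\overline{\mathcal V}_\sigma$ and $\mathcal V_\sigma$ in the same way for the loss $t(\hat\sigma^2-\sigma^2)^2/(2\sigma^4)$. In both cases the classical bound is $1$.

### 2.2. Matching Lower and Upper Bounds

**Theorem 2.1.** *Let $b>0$ and $0<r\le1$, and let $t,d\to\infty$ at arbitrary rates. Then:*

*(a) $\underline{\mathcal V}_\tau(b,r)\ge r^2/\mathsf e(b)$.*

*(b) $\underline{\mathcal V}_\tau(b,r)\ge\big(1+\frac r{2^b-1}\big)^2$ if $b\ge b_0$. Half of this bound holds for every $b$.*

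*(c) $\underline{\mathcal V}_\sigma(b,r)\ge\big(1+\frac r{4^b-1}\big)^2$.*

The proof is in Appendix A. For the upper bound, define
$$V_r(b):=\min\Big\{\Big(1+\frac r{2^b-1}\Big)^2,\ 2\Big(1+\frac r{4^b-1}\Big)^2\Big\},$$
and note that $V_1(b)=1/\mathsf e(b)$.

**Theorem 2.2.** *Under Assumption 2.1, for all $b,r>0$, there are $(b+o(1))d$-bit procedures with the following properties.*

*(a) Uniformly over $\mathcal P(\kappa)$, the output $(\hat\tau,\hat v)$ satisfies*
$$\sqrt{t/\hat v}\,(\hat\tau-\tau)\Rightarrow N(0,1),\qquad 1-o_P(1)\le\frac{\hat v}{v^*}\le\Big(1+\frac{C_\kappa}{2^b-1}\Big)^2+o_P(1),$$
*where $C_\kappa$ depends only on $\kappa$.*

*(b) Uniformly over $\mathcal G(\kappa,r)$, the same central limit theorem holds with $\hat v/v^*\le V_r(b)+o_P(1)$.*

*(c) Uniformly over $\mathcal G(\kappa,r)$, the output $(\hat\sigma^2,\hat v)$ satisfies*
$$\sqrt{t/\hat v}\,(\hat\sigma^2-\sigma^2)\Rightarrow N(0,1),\qquad \frac{\hat v}{2\sigma^4}\le\Big(1+\frac r{4^b-1}\Big)^2+o_P(1).$$

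The procedures are described in Section 3 and analyzed in Appendix B. We can now state the main result.

**Theorem 2.3.** *Under Assumption 2.1, for every $b>0$ and $0<r\le1$,*
$$\mathcal V_\tau(b,1)=\frac1{\mathsf e(b)},\qquad \mathcal V_\sigma(b,r)=\Big(1+\frac r{4^b-1}\Big)^2 .$$
*Moreover, $\mathcal V_\tau(b,r)=V_r(b)$ if $b\ge b_0$. In all cases, $\frac12V_r(b)\le\underline{\mathcal V}_\tau(b,r)\le\overline{\mathcal V}_\tau(b,r)\le V_r(b)$.*

*Proof.* Apply Theorem 2.2 with $b'<b$. The procedures eventually fit in $\lfloor bd\rfloor$ bits. The loss is bounded and continuous, so $\overline{\mathcal V}_\tau(b,r)\le V_r(b')$ and $\overline{\mathcal V}_\sigma(b,r)\le(1+r/(4^{b'}-1))^2$. Let $b'\uparrow b$ and compare with Theorem 2.1. ∎

**Corollary 2.4.** *Under Assumption 2.1, consider $S$-bit procedures on either $\mathcal P(\kappa)$ or $\mathcal G(\kappa,r)$, for any fixed $\kappa>1$ and $r>0$.*

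*(a) The rate $\hat\tau-\tau=O_P(t^{-1/2})$ is uniformly attainable if and only if $\liminf S/d>0$.*

*(b) The limit $\sqrt{t/v^*}(\hat\tau-\tau)\Rightarrow N(0,1)$ is uniformly attainable if and only if $S/d\to\infty$.*

The corollary is proved at the end of Appendix A.

**Remark 1 (The two branches).** The efficient influence function is proportional to $\tilde D\epsilon$, a product of two unknown linear forms in $Z$. An unbiased description of a vector $v$ with $\rho$ bits per coordinate has squared error about $|v|^2/(4^\rho-1)$. Describing both forms with $b/2$ bits per coordinate gives the first term of $V_r(b)$.

Alternatively, the product can be written as a difference of two squares, which are estimated at different times. Each square then receives all $b$ bits but only part of the stream. This gives the second term. At $r=1$, Theorem 2.3 says that no algorithm improves on the better of these two strategies.

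**Remark 2 (The difficulty in the lower bound).** An algorithm need not know the influence function when it reads an observation. It can store a summary of past noise and apply the influence function later, as SGD does in the martingale representation of [1]. Bounding what the state knows about the nuisance is therefore not enough. Proposition A.1 shows that $O(d)$ bits can carry such summaries in only $o(d)$ directions.

## 3. Online Construction of the Estimator

Let $\Pi$ be the projection onto the control coordinates, and write $u\odot v:=(uv^\top+vu^\top)/2$. Define
$$p_D:=(1,0,-\gamma),\qquad p_Y:=(0,1,-A^{-1}\mathbb E[XY]),\qquad q:=p_Y-\tau p_D .$$
Then $p_D^\top Z=\tilde D$ and $q^\top Z=\epsilon$. The normal equations give
$$\Pi\Sigma p_D=\Pi\Sigma p_Y=0,\qquad p_D^\top\Sigma p_D=\sigma_D^2,\qquad p_D^\top\Sigma p_Y=\tau\sigma_D^2 .\tag{2}$$

Set $\nu:=\delta/(10+10\delta)$, so that $d\le t^{1-10\nu}$. Set $k:=\lceil\log^5t\rceil$ and $K:=k^5$. Split the controls into $k$ blocks of nearly equal length, and let the coordinates $D,Y$ form one more block.

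The first lemma gives access to an accurate nuisance estimate that is never stored.

**Lemma 3.1 (Recallable copies).** *For $p\in\{p_D,p_Y\}$ there are a write routine and a read routine, each using $t^{1-\nu+o(1)}$ fresh observations and $o(d)$ bits, such that the following holds uniformly over $\mathcal P(\kappa)$. The write routine leaves $o(d)$ bits in memory and defines a random vector $\bar p$ with*
$$\bar p-p\in\operatorname{range}\Pi,\qquad \mathbb E(\bar p-p)(\bar p-p)^\top\preceq t^{-1+4\nu}I .$$
*With probability $1-o(1)$, all of $(\log t)^{O(1)}$ later calls to the read routine return the requested block of $\bar p$ exactly.*

**Lemma 3.2 (Quantization at rate $\rho$).** *Fix $\rho>0$ and let $x:=1/(4^\rho-1)$. For $v\in\mathbb R^{2+d}$ with $|v|=O(1)$, there is a random vector $\hat v=v+N$ with the following properties.*

*(a) Each block of $\hat v$ is a function of the same block of $v$ and the seed. Except with probability $ke^{-d/(2k)}$, the vector $\hat v$ is specified by the seed, $(\rho+o(1))d$ bits and $O(k)$ scalars.*

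*(b) $\mathbb EN=0$, $|N|^2\le x|\Pi v|^2$, and $\|\operatorname{Cov}N\|=O(k/d)$.*

*(c) If $\Sigma\preceq\kappa I$ and $\max_jA_{jj}\le1$, then $\hat v^\top\Sigma\hat v\le v^\top\Sigma v+x|\Pi v|^2+o_P(1)$.*

**Sweeps.** Suppose that each block $C_{JJ'}$ of a matrix $C$ is determined by blocks $J,J'$ of a few copies, stored scalars and the seed. A *sweep* estimates $\operatorname{tr}(C\Sigma)$ as follows. For each pair $(J,J')$, read the required blocks and average $Z_J^\top C_{JJ'}Z_{J'}$ over $n_1:=\lfloor t/(k^2\log t)\rfloor$ fresh observations. Then add these averages.

Only the vector blocks are stored, so a sweep uses $o(t)$ observations and $o(d)$ bits. Given $C$, it is unbiased, with variance
$$\frac1{n_1}\sum_{J,J'}\operatorname{Var}\big(Z_J^\top C_{JJ'}Z_{J'}\big).\tag{3}$$

**Definition Of The Estimator.**

1. Write independent copies $\bar p_D,\bar p_D'$ of $p_D$ and $\bar p_Y,\bar p_Y'$ of $p_Y$.

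2. Sweep $\bar p_D\odot\bar p_D'$, $\bar p_D\odot\bar p_Y'$ and $\bar p_Y\odot\bar p_Y'$ to obtain $s_1,s_2,s_3$. Store the pilots $\hat\sigma_D^2:=s_1$, $\tau_0:=s_2/s_1$ and $\sigma_0^2:=s_3-\tau_0s_2$. Define
$$\bar p:=\bar p_D,\qquad \bar q:=\bar p_Y'-\tau_0\bar p_D',\qquad Q^\circ:=\bar p\odot\bar q .$$

3. Run $K$ rounds of equal length, using all observations not needed in the other stages. In round $j$, read the copies block by block and build a random matrix $Q_j$ by one of the two schemes below, with an independent part of the seed. Then average $Z^\top Q_jZ$ over the rest of the round. Let $\Theta_1$ be the mean of these averages, and let $\hat s^2$ be the mean of the within-round sample variances.

4. Sweep $Q^\circ-K^{-1}\sum_jQ_j$ to obtain $\Theta_2$. This is possible by Lemma 3.2(a).

5. Output $\hat\tau:=\tau_0+(\Theta_1+\Theta_2)/\hat\sigma_D^2$ and $\hat v:=\hat s^2/\hat\sigma_D^4$.

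*Product scheme.* Quantize $\bar p$ and $\bar q$ independently at rate $b/2$, and set $Q:=\hat p\odot\hat q$.

*Square scheme.* Put
$$v_\pm:=\frac{\bar p/\hat\sigma_D\pm\bar q/\sigma_0}{\sqrt2},\qquad \alpha_\pm:=1+\frac{|\Pi v_\pm|^2}{4^b-1},\qquad \pi_\pm:=\frac{\alpha_\pm}{\alpha_++\alpha_-}.$$
The scalars $\alpha_\pm$ are computed once, by reading the copies. We have $Q^\circ=\frac12\hat\sigma_D\sigma_0(v_+v_+^\top-v_-v_-^\top)$. Choose the sign $\pm$ with probability $\pi_\pm$, quantize $v_\pm$ at rate $b$, and set
$$Q:=\pm\frac{\hat\sigma_D\sigma_0}{2\pi_\pm}\,\hat v_\pm\hat v_\pm^\top .$$

**Remark 3 (The role of exact recall).** Within one round, quantization shifts the mean of $Z^\top Q_jZ$ by far more than $t^{-1/2}$. Because every read returns the same vector, Stage 4 can reconstruct these shifts and remove them.

## 4. Conclusion

We have determined the exact efficiency of one-pass inference on a regression coefficient as a function of the memory per covariate, on the Gaussian class with signal-to-noise ratios at most one. We have also located the memory thresholds for root-$t$ and efficient inference in the assumption-lean model. Three problems remain.

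- We expect $\mathcal V_\tau(b,r)=V_r(b)$ for all $b$ and $r$. For $r<1$ and $b<b_0$, we prove this only within a factor of two. For $r>1$, our bounds are $V_1(b)$ and $V_r(b)\le r^2V_1(b)$.
- Our procedure searches exponentially large codebooks and uses the free seed and within-step computation of the model. It would be valuable to attain (1) in $O(td)$ time.
- The corresponding efficiency curves for generalized linear models are unknown to us.

## References

1. B. Agrawalla, K. Balasubramanian, P. Ghosal. Statistical inference for linear functionals of online least-squares SGD when $t\gtrsim d^{1+\delta}$. arXiv, 2025.
2. T. W. Anderson. *An Introduction to Multivariate Statistical Analysis*, 3rd ed. Wiley, 2003.
3. L. P. Barnes, Y. Han, A. Özgür. Lower bounds for learning distributions under communication constraints via Fisher information. *JMLR*, 2020.
4. T. Berg, O. Ordentlich, O. Shayevitz. Statistical inference with limited memory: a survey. arXiv:2312.15225.
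5. M. Braverman, S. Garg, D. P. Woodruff. The coin problem with applications to data streams. *FOCS*, 2020.
6. W. Chang, A. K. Kuchibhotla. Sharp debiasing for smooth functional estimation in Banach spaces. arXiv:2604.01470.
7. W. Chang, A. K. Kuchibhotla, A. Rinaldo. Inference for projection parameters in linear regression: beyond $d=o(n^{1/2})$. arXiv, 2023.
8. Y. Dagan, O. Shamir. Detecting correlations with little memory and communication. *COLT*, 2018.
9. Y. Dodis, R. Ostrovsky, L. Reyzin, A. Smith. Fuzzy extractors. *SIAM J. Comput.*, 2008.
10. S. Garg, J. Hastings, C. Pabbaraju, V. Sharan. A unified approach to memory-sample tradeoffs for detecting planted structures. arXiv:2603.00770.
11. R. D. Gill, B. Y. Levit. Applications of the van Trees inequality. *Bernoulli*, 1995.
12. U. Hadar, J. Liu, Y. Polyanskiy, O. Shayevitz. Communication complexity of estimating correlations. *STOC*, 2019.
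13. D. Hill, M. Slawski. Linear regression from 1-bit quantized data. arXiv:2603.28989.
14. R. Impagliazzo, R. Lei, T. Pitassi, J. Sorrell. Reproducibility in learning. *STOC*, 2022.
15. B. T. Polyak, A. B. Juditsky. Acceleration of stochastic approximation by averaging. *SIAM J. Control Optim.*, 1992.
16. M. Quan, Z. Lin. Optimal one-pass nonparametric estimation under memory constraint. arXiv:2208.08668.
17. P. Raghavendra, N. Tan. Approximating CSPs with global cardinality constraints using SDP hierarchies. *SODA*, 2012.
18. P. M. Robinson. Root-$N$-consistent semiparametric regression. *Econometrica*, 1988.
19. D. J. Sakrison. A geometric treatment of the source encoding of a Gaussian random variable. *IEEE Trans. Inform. Theory*, 1968.
20. M. Saks, S. Zhou. $\mathrm{BP_HSPACE}(S)\subseteq\mathrm{DSPACE}(S^{3/2})$. *J. Comput. System Sci.*, 1999.
21. W. J. Savitch. Relationships between nondeterministic and deterministic tape complexities. *J. Comput. System Sci.*, 1970.
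22. V. Sharan, A. Sidford, G. Valiant. Memory-sample tradeoffs for linear regression with small error. *STOC*, 2019.
23. J. Steinhardt, J. Duchi. Minimax rates for memory-bounded sparse linear regression. *COLT*, 2015.
24. Z. Wu, Z. Wang, M. Deng. The cost of working memory in streaming mean estimation. arXiv:2610.39540.
25. A. D. Wyner. The common information of two dependent random variables. *IEEE Trans. Inform. Theory*, 1975.
26. Z. Zhang, T. Berger. Estimation via compressed information. *IEEE Trans. Inform. Theory*, 1988.
27. H. Zhao et al. Exponential quantum advantage in processing massive classical data. arXiv:2604.07639.
28. *Memory-sample tradeoffs in high-dimensional statistics.* arXiv:2612.42591.
29. *Optimal sample complexity for streaming entropy estimation.* arXiv:2612.32352.

## Appendix A. Proof Steps for the Lower Bound

We condition on the seed, so the procedure is deterministic. All bounds are uniform over procedures. We write $\mathsf I$ for mutual information in nats and $P_V$ for the orthogonal projection onto $V$.

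### Step 1: A Small Memory Tracks Few Directions

**Proposition A.1.** *Let $\zeta_1,\dots,\zeta_L$, with $L\ge2$, be i.i.d. $N(0,I_{d+2})$. Let $M_0$ be constant, and let $M_i=F_i(M_{i-1},\zeta_i)$ take at most $2^S$ values. For each integer $n\ge1$ there are subspaces $V_i=V_i(M_{i-1})$ of dimension at most $2n$ with the following property.*

*Let $h$ be any function with $|h|\le B$ that depends only on the projection onto some two-dimensional subspace. Put $f_i:=h(\zeta_i)-\mathbb E[h(\zeta_i)\mid M_{i-1},P_{V_i}\zeta_i]$. Then*
$$\Big\|\mathbb E\Big[\sum_{i=1}^Lf_i\,\Big|\,M_L\Big]\Big\|_2^2\le\frac{B^2L\,(8S/n+2)}{\log L}.$$

The subspaces do not depend on $h$.

*Proof.* **Choice of subspaces.** For a state $m$ and a subspace $V$, let
$$\Psi_i(m,V):=\sum_{j=i}^L\mathsf I(P_V\zeta_i;M_j\mid M_{i-1}=m).$$
Given $M_{i-1}$, the pair $(\zeta_i,M_j)$ is independent of $\zeta_1,\dots,\zeta_{i-1}$. The chain rule therefore gives
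$$\sum_{i\le j}\mathsf I(\zeta_i;M_j\mid M_{i-1})=\mathsf I(\zeta_1,\dots,\zeta_j;M_j)\le S .$$
Summing over $j$ yields $\sum_i\mathbb E\Psi_i(M_{i-1},\mathbb R^{d+2})\le LS$.

Start with $V=\{0\}$. Whenever some subspace $E$ of dimension at most two satisfies
$$\Psi_i(m,V+E)-\Psi_i(m,V)>\Psi_i(m,\mathbb R^{d+2})/n,$$
replace $V$ by $V+E$. Since $\Psi_i$ is monotone in $V$, this stops within $n$ steps. Call the result $V_i(m)$.

Mutual information is lower semicontinuous, so we may always use the first suitable pair of rational spanning vectors in a fixed enumeration. The choice is then measurable in any parameter on which the $F_i$ depend measurably.

Let $E$ be the subspace on which $h$ depends, and put $a_{ij}:=\|\mathbb E[f_i\mid M_{i-1},M_j]\|_2^2$. Conditioning also on $P_{V_i}\zeta_i$ and applying Pinsker's inequality gives
$$a_{ij}\le2B^2\,\mathsf I(P_{V_i+E}\zeta_i;M_j\mid M_{i-1},P_{V_i}\zeta_i).$$
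By the chain rule and the stopping condition,
$$\sum_{i\le j}a_{ij}\le2B^2LS/n.\tag{4}$$

**Averaging over time scales.** Define $\Delta(i,j):=\|\mathbb E[\sum_{i<l\le j}f_l\mid M_i,M_j]\|_2^2$. This quantity has three properties.

- We have $\Delta(i,j)\le(j-i)B^2$, because the $f_l$ are martingale differences with $\mathbb Ef_l^2\le B^2$.
- For any partition of $(0,L]$ into intervals, $\Delta(0,L)$ is at most the sum of $\Delta$ over the intervals. To see this, condition on the states at all endpoints. By the Markov property, the conditional mean of each interval sum depends only on its own two endpoint states. These conditional means are martingale differences, and hence orthogonal.
- We have $\sqrt{\Delta(i,j)}\le\sum_{i<l\le j}\sqrt{a_{lj}}$, because $\mathbb E[f_l\mid\zeta_1,\dots,\zeta_{l-1},M_j]=\mathbb E[f_l\mid M_{l-1},M_j]$.

Fix $\ell\le L$. Partition $(0,L]$ into intervals of length $\ell$ and at most two shorter end intervals. Summing over the $\ell$ possible offsets gives
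$$\ell\,\Delta(0,L)\le\sum_{j=\ell}^L\Delta(j-\ell,j)+2\ell^2B^2 .\tag{5}$$
Hardy's inequality states that $\sum_\ell\ell^{-2}(x_1+\dots+x_\ell)^2\le4\sum_\ell x_\ell^2$. With the third property, it gives
$$\sum_{\ell\le j}\frac{\Delta(j-\ell,j)}{\ell^2}\le4\sum_{l\le j}a_{lj}.$$
Divide (5) by $\ell^2$, sum over $\ell\le L$, and use (4). This yields $\Delta(0,L)\log L\le8B^2LS/n+2LB^2$. ∎

### Step 2: The Submodel and the Information Inequality

Fix $c\in(0,1)$ and put $\lambda:=c/(1-c)$. Fix $a_0,a_1\ge0$ with $a_0^2+a_1^2=1$, and a symmetric $2\times2$ matrix $H$. Let $U$ be a uniformly random $d\times2$ matrix with orthonormal columns, and put
$$W:=\begin{pmatrix}a_0I_2\\-a_1U\end{pmatrix}.$$
For small $\psi$, define the law $P_{U,\psi}$ of $Z$ by
$$\zeta=(R,\xi)\sim N(0,I_{d+2}+\psi WHW^\top),\qquad (D,Y)^\top=R,\qquad X=\sqrt\lambda\,UR+\xi .$$
The score at $\psi=0$ is $h(\zeta):=\frac12(\zeta^\top WHW^\top\zeta-\operatorname{tr}H)$.

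For a symmetric $2\times2$ matrix $\Gamma$, let
$$\varphi(\Gamma):=\tfrac12\operatorname{tr}\big[(H(a_0^2I+a_1^2\Gamma))^2\big],$$
and define
$$\iota(b):=\max\big\{\varphi(\Gamma):0\preceq\Gamma\preceq I,\ \det(I-\Gamma)\ge4^{-b}\big\}.$$
Let $\mathcal I(U,\psi)$ be the Fisher information about $\psi$ in $M_t$ when $U$ is known.

**Theorem A.2.** *If $S\le bd$, $t,d\to\infty$ and $\psi_0\to0$, then*
$$\mathbb E_U\sup_{|\psi|\le\psi_0}\mathcal I(U,\psi)\le t\,(\iota(b)+o(1)).$$

To prove this, cut the stream into windows of a fixed length $L$. For a given window, let $\mathcal J(m,U,\psi)$ be the Fisher information in its final state when it starts from state $m$.

Revealing the states at all window boundaries can only increase the information. By the chain rule, $\mathcal I$ is at most the sum of $\max_m\mathcal J$ over the full windows, plus $O(L)$. It therefore suffices to show that, for each $\varepsilon_0>0$, there is an $L$ such that
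$$\mathbb E_U\sup_{m,\,|\psi|\le\psi_0}\mathcal J(m,U,\psi)\le L\,(\iota(b)+\varepsilon_0+o(1)).\tag{6}$$
Steps 3 and 4 prove (6).

### Step 3: Separating a Window from the Nuisance

The law of the data depends on $U$, so a direct use of Proposition A.1 would produce subspaces that depend on $U$. We now make them depend only on a very noisy version of $U$.

Let $\tilde U:=U+d^{-3/8}\Xi$, where $\Xi$ has i.i.d. $N(0,1)$ entries. Let $\mathbb Q_U$ be the law under which $\zeta_i=(R_i,\xi_i)$, $i\le L$, are i.i.d. standard Gaussian and independent of $\Xi$, and
$$X_i=\sqrt\lambda\,\tilde UR_i+\xi_i .$$
Given the $R_i$, the $d$ coordinate sequences of $(X_i-\sqrt\lambda UR_i)_{i\le L}$ are i.i.d. $N(0,I_L+\mathsf K)$, where $\mathsf K_{ij}=\lambda d^{-3/4}R_i^\top R_j$. For the observed data, this gives
$$\mathrm{KL}(\mathbb Q_U\,\|\,P_{U,0}^{\otimes L})=\tfrac d2\,\mathbb E[\operatorname{tr}\mathsf K-\log\det(I+\mathsf K)]\le\tfrac d4\,\mathbb E\|\mathsf K\|_F^2=O(d^{-1/2}).$$
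Hence $\mathrm{TV}(\mathbb Q_U,P_{U,\psi}^{\otimes L})\to0$, uniformly in $U$ and $|\psi|\le\psi_0$.

**Lemma A.3.** *Suppose that $\|T\|_4\le C$ under both $P$ and $Q$. For every statistic $M$ and every $B>0$,*
$$\big|\,\|\mathbb E_P[T\mid M]\|_{L^2(P)}-\|\mathbb E_Q[T\mid M]\|_{L^2(Q)}\big|\le2C^2/B+2B\sqrt{\mathrm{TV}(P,Q)}.$$

*Proof.* Clipping $T$ at $\pm B$ changes each norm by at most $C^2/B$. For $|T|\le B$, the squared norm equals $\sup_{|\phi|\le B}\mathbb E[2\phi(M)T-\phi(M)^2]$. The integrand lies in $[-3B^2,B^2]$, so the two suprema differ by at most $4B^2\,\mathrm{TV}(P,Q)$. ∎

Apply the lemma to $T:=\sum_ih(R_i,X_i-\sqrt\lambda UR_i)$. Under $P_{U,\psi}^{\otimes L}$, the score of the window differs from $T$ by $O(\psi)$ in $L^2$. Under $\mathbb Q_U$, we have $T-\sum_ih(\zeta_i)\to0$ in $L^4$, because $h$ sees the extra noise only through $d^{-3/8}U^\top\Xi R_i$.

The Fisher information of a statistic is the second moment of the conditional mean of the score. Conditioning also on $\Xi$ can only increase such a moment. Therefore, uniformly in $m$, $U$ and $|\psi|\le\psi_0$,
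$$\sqrt{\mathcal J(m,U,\psi)}\le\Big\|\mathbb E_{\mathbb Q_U}\Big[\sum_ih(\zeta_i)\,\Big|\,M_L,\Xi\Big]\Big\|_2+o(1).\tag{7}$$

Given $\tilde U$, the procedure reads the i.i.d. Gaussian vectors $\zeta_i$ through maps that do not otherwise involve $U$. Apply Proposition A.1 with $n=\lceil\varepsilon d\rceil$, where $\varepsilon>0$ will be chosen below. Enlarge each $V_i$ to a subspace $\mathbb R^2\oplus V_i'$, with $V_i'\subset\mathbb R^d$ of dimension $2n$. The projection $P_i$ onto $V_i'$ is a function of $(m,\tilde U,\zeta_1,\dots,\zeta_{i-1})$.

Let $\bar h_i:=\mathbb E[h(\zeta_i)\mid\tilde U,M_{i-1},P_{V_i}\zeta_i]$. These are martingale differences. Enlarging the subspace increases their conditional second moments. The variance formula for Gaussian quadratic forms thus bounds these moments by $\varphi(U^\top P_iU)$.

To handle $h(\zeta_i)-\bar h_i$, clip $h$ at $\pm B$. Proposition A.1 applies to the clipped function. The remainder contributes a martingale of $L^2$ norm at most $\sqrt L\,\|h\|_4^2/B$. Thus (7) gives
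$$\sqrt{\frac{\mathcal J(m,U,\psi)}L}\le\Big(\frac1L\sum_{i=1}^L\mathbb E_{\Xi,\zeta}\,\varphi(U^\top P_iU)\Big)^{1/2}+\frac{\|h\|_4^2}B+B\sqrt{\frac{8b/\varepsilon+2}{\log L}}+o(1).\tag{8}$$

### Step 4: Counting the Initial States

Let $P$ be a fixed projection of rank $2n$. Then $\det(I-U^\top PU)$ is Wilks' statistic in dimension two, and its square root has the $\mathrm{Beta}(d-2n-1,2n)$ law [2, §8.4]. This is the law of the $(d-2n-1)$th smallest of $d-2$ independent uniform variables. For $b'>b$, a union bound gives
$$\mathbb P\big(\det(I-U^\top PU)<4^{-b'}\big)\le\binom d{2n}2^{-b'(d-2n-1)} .$$

Compare the joint law of $(U,\tilde U)$ with the law under which $\tilde U$ is pure noise independent of $U$. The likelihood ratio is $\exp(d^{3/4}+d^{3/8}\operatorname{tr}(U^\top\Xi))$, which is at most $\exp(2d^{3/4})$ with probability $1-o(1)$. Under the second law, $P_i$ is independent of $U$ for each fixed $m$. A union bound over the initial states now gives
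$$\mathbb P\big(\exists m:\det(I-U^\top P_iU)<4^{-b'}\big)\le o(1)+e^{2d^{3/4}}\,2^{bd}\binom d{2n}2^{-b'(d-2n-1)} .$$
This tends to zero if $\varepsilon$ is small enough in terms of $b$ and $b'$. Since $\varphi$ is bounded, we obtain
$$\mathbb E\max_m\varphi(U^\top P_iU)\le\iota(b')+o(1).$$

By compactness, $\iota(b')\to\iota(b)$ as $b'\downarrow b$. In (8), choose $b'$, then $\varepsilon$, then $B$, and finally $L$. This proves (6) and Theorem A.2. ∎

### Step 5: Completing the Proof

*Proof of Theorem 2.1.* Let $\Omega(\psi):=\operatorname{Cov}(R\mid X)$. This is a smooth function of $\psi$ that does not depend on $U$ or $d$. At $\psi=0$,
$$R-\mathbb E[R\mid X]=\sqrt{1-c}\,\big(\sqrt{1-c}\,R-\sqrt c\,U^\top\xi\big).$$
By the normal equations, changes in the regression coefficients do not affect $\Omega$ to first order. Therefore
$$\Omega(0)=(1-c)I,\qquad \Omega'(0)=(1-c)\chi^2H,\qquad \chi:=a_0\sqrt{1-c}+a_1\sqrt c .\tag{9}$$
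Also $\tau=\Omega_{12}/\Omega_{11}$ and $\sigma^2=\Omega_{22}-\Omega_{12}^2/\Omega_{11}$. At $\psi=0$, we have $v^*=1$ and $|\gamma|^2/\sigma_D^2=|\beta|^2/\sigma^2=c$.

**Membership in the class.** Take $c<r$, and multiply $X$ by a fixed $\theta\in(\sqrt{c/r},1)$. This changes neither $\Omega$ nor the information bound, and the two ratios become $c/\theta^2<r$.

With probability $1-o(1)$, all rows of $U$ have norm at most $d^{-1/4}$. On this event, $\max_j\mathbb EX_j^2\le\theta^2+o(1)$. The laws with $|\psi|\le\psi_0\to0$ then belong to $\mathcal G(\kappa,r)$ for some fixed $\kappa$. We condition $U$ on this event, which preserves Theorem A.2.

**From information to risk.** Let $\vartheta(\psi)$ be the target. Put $\psi_0=z/\sqrt t$ for a fixed $z$, and give $\psi$ the density $\psi_0^{-1}\cos^2(\pi\psi/2\psi_0)$ on $[-\psi_0,\psi_0]$. Projecting the estimator onto $\vartheta([-\psi_0,\psi_0])$ does not increase its error. It also makes the truncation inactive once $\Lambda$ is large in terms of $z$.

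For fixed $U$ and seed, the van Trees inequality [11] gives
$$\mathbb E(\hat\vartheta-\vartheta)^2\ge\frac{(\mathbb E\vartheta')^2}{\mathbb E\,\mathcal I+\pi^2/\psi_0^2}.$$
Average over $U$ and the seed using Jensen's inequality, apply Theorem A.2, and let $z\to\infty$. The resulting lower bound on $t$ times the squared error is $\vartheta'(0)^2/\iota(b)$.

**The coefficient.** Take $H=\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$, so that $\tau'(0)=\chi^2$ by (9). Let $g_1,g_2$ be the eigenvalues of $\Gamma$, and let $G:=a_0^2I+a_1^2\Gamma$. Then
$$\varphi(\Gamma)=G_{11}G_{22}+G_{12}^2\le\tfrac12\|G\|_F^2=\tfrac12\sum_{j=1}^2(a_0^2+a_1^2g_j)^2 .\tag{10}$$
We claim that the constraint $(1-g_1)(1-g_2)\ge4^{-b}$ implies
$$\tfrac12(g_1+g_2)\le1-2^{-b},\qquad \tfrac12(g_1^2+g_2^2)\le\mathsf e(b).\tag{11}$$
By monotonicity, we may assume equality in the constraint. Then $y:=2-g_1-g_2$ lies in $[2^{1-b},1+4^{-b}]$, which gives the first bound. Moreover, $g_1^2+g_2^2=y^2-2y+2-2\cdot4^{-b}$ is convex in $y$. Its values at the endpoints are $2(1-2^{-b})^2$ and $(1-4^{-b})^2$, which gives the second bound.

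For (a), take $a_0=0$. Then $\chi^4/\iota(b)\ge c^2/\mathsf e(b)$. Let $c\uparrow r$.

For (b), put $g:=1-2^{-b}$ and take $(a_0,a_1)$ proportional to $(\sqrt{1-c},\sqrt c/g)$. Then
$$\frac{\chi^4}{(a_0^2+a_1^2g)^2}=\Big(1-c+\frac cg\Big)^2 .\tag{12}$$
If $b\ge b_0$, then $\mathsf e(b)=g^2$, so (10) and (11) give $\iota(b)\le(a_0^2+a_1^2g)^2$. For every $b$, the first bound in (11) gives $\iota(b)\le2(a_0^2+a_1^2g)^2$. Since $1/g-1=1/(2^b-1)$, letting $c\uparrow r$ proves (b).

**The noise variance.** Take $H=\operatorname{diag}(0,1)$, so that $(\sigma^2)'(0)=\sigma^2\chi^2$ by (9). Now put $g:=1-4^{-b}$. The determinant constraint forces $\Gamma_{22}\le g$, so $\iota(b)\le\frac12(a_0^2+a_1^2g)^2$. Choose $(a_0,a_1)$ as in (b), with this value of $g$. Dividing the risk bound by $2\sigma^4$ and using (12) gives $(1+c/(4^b-1))^2$. Let $c\uparrow r$. ∎

*Proof of Corollary 2.4.* Sufficiency follows from Theorem 2.2(a). For part (b), let $b\to\infty$ slowly.

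For necessity, note that $\Sigma\to I$ in the submodel as $c\to0$, $\theta\to1$ and $\psi\to0$. A submodel with $c>0$ therefore fits inside any given $\mathcal G(\kappa,r)$.

Suppose that $S\le bd$ along a subsequence, where we may assume $b\ge b_0$. By (12), the limiting truncated risk exceeds one for large $\Lambda$. This rules out efficiency.

Suppose instead that $S/d\to0$ along a subsequence. Take $a_0=0$, so that $\iota(b)\to0$ as $b\to0$. The total variation distance between the laws of $M_t$ at $\psi=0$ and at $\psi=z/\sqrt t$ is at most $\frac12\int_0^{z/\sqrt t}\sqrt{\mathcal I}\,d\psi$. By Theorem A.2, its average over $U$ and the seed tends to zero for every $z$. The two values of $\tau$ differ by $(c+o(1))z/\sqrt t$. Since $z$ is arbitrary, the root-$t$ rate is impossible. ∎

## Appendix B. Proofs for the Online Procedure (Theorem 2.2 and the Lemmas in Section 3)

Scalars are stored in fixed point, with $\lceil\log^3t\rceil$ bits on each side of the binary point. A *register* holds one block of scalars. By the choice of $k$, any $O(\log t)$ registers occupy $o(d)$ bits. All bounds are uniform over the class under consideration.

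### B.1. Proof of Lemma 3.1

**Computing one block.** Let $T:=I-\kappa^{-1}\Pi\Sigma$. By (2), $T$ fixes $p_D$ and $p_Y$. On the range of $\Pi$, it acts as $I-A/\kappa$, whose norm is at most $1-\kappa^{-2}$. Since $|p_D|,|p_Y|\le\kappa$, we have $\sup_n\|T^n\|\le C$.

Let $e:=(I-\Pi)p$, which is a known basis vector, and let $j_*:=\lceil\log_2(4\kappa^2\log t)\rceil$. For large $t$,
$$|T^{2^{j_*}}e-p|\le t^{-3}.$$

For blocks $J,J'$, let $\hat T_0(J,J')$ be the corresponding block of $I-\kappa^{-1}\Pi\hat\Sigma$. Here $\hat\Sigma$ is the second moment matrix of $m:=\lceil t^{1-\nu}\rceil$ fresh observations. Define recursively
$$\hat T_{j+1}(J,J'):=\sum_{J''}\hat T_j(J,J'')\,\hat T_j(J'',J'),$$
where every factor uses fresh observations. By independence, $\mathbb E\hat T_j(J,J')=(T^{2^j})_{JJ'}$.

These matrices are never stored, since each is applied once to a vector. Each level of the recursion needs three registers, for the input, the intermediate vector and the running sum. A call at level $j_*$ thus uses $O(\log\log t)$ registers and $(2k+2)^{j_*}m=t^{1-\nu+o(1)}$ observations.

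Let $\mu_j$ be the supremum of $\operatorname{Var}(w^\top\hat T_j(J,J')v)$ over blocks and unit vectors $v,w$. The moment assumption gives $\mu_0\le C/m$.

In a product of two independent factors, write each factor as its mean plus a centered error $E_1$ or $E_2$. The three resulting random terms are uncorrelated. Each of the two linear terms has variance at most $C^2\mu_j$, and
$$\mathbb E(w^\top E_1E_2v)^2\le\mu_j\,\mathbb E|E_2v|^2\le d\mu_j^2 .$$
Hence $\mu_{j+1}\le(k+1)(2C^2+d\mu_j)\mu_j$. Since $d/m\le t^{-9\nu}$ and $(Ck)^{j_*}=t^{o(1)}$, induction gives $d\mu_j\le1$ at every level, and $\mu_{j_*}\le t^{-1+\nu+o(1)}$.

Applying level $j_*$ to $e$, independently for each control block, defines a vector $\tilde p$. We set its first two coordinates exactly. With $\eta:=t^{-1/2+\nu}$,
$$\mathbb E(\tilde p-p)(\tilde p-p)^\top\preceq o(\eta^2)\,I .\tag{13}$$
A *median call* takes the coordinatewise median of $\lceil40\log t\rceil$ independent computations of a block. By the inequalities of Chebyshev and Hoeffding, all its coordinates are within $\eta/2$ of those of $p$, except with probability $t^{-4}$.

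**Finite precision.** The event $\max_i|Z_i|\le t$ has probability $1-O(d/t)$. On this event, $\|\hat T_j\|\le t^{4\cdot2^j}$ by induction. All intermediate values, and all factors by which a rounding error is amplified, are then at most $\exp(O(\log^2t))$. So there is no overflow, and the computed blocks differ from the exact ones by $\exp(-\Omega(\log^3t))$.

**Writing.** Put $h:=t^{-1/2+2\nu}$. Let $\mathrm{rd}_l$ round to the nearest point of $h(\mathbb Z+o_l)$, where the $o_l$ are independent uniform variables on $[0,1]$ taken from the seed. Set $\bar p_l:=\mathrm{rd}_l(\tilde p_l)$ on the control coordinates.

The rounding errors are independent, uniform on $[-h/2,h/2]$, and independent of $\tilde p$. With (13), this gives $\mathbb E(\bar p-p)(\bar p-p)^\top\preceq h^2I$, as required. With probability $1-o(1)$, the exact and computed versions of $\tilde p$ round to the same grid points.

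For each block in turn, the write routine computes that block of $\tilde p$ and makes a median call, with output $\check p$. Consider the smallest interval containing $\tilde p_l$ and $[\check p_l-2\eta,\check p_l+2\eta]$. If $\mathrm{rd}_l$ is not constant on this interval, the routine adds $l$ and the grid index of $\bar p_l$ to a list. It then discards the block.

Given the data, the probability of listing $l$ is at most the length of this interval divided by $h$. On the event that the median calls succeed, the expected size of the list is thus at most $6d\eta/h=6dt^{-\nu}$. By Markov's inequality, the list has at most $dt^{-\nu/2}$ entries with probability $1-o(1)$. We cap it at this size, which takes $o(d)$ bits.

**Reading.** Make a new median call for the requested block. Take the listed coordinates from the list, and round the others with $\mathrm{rd}_l$. If all median calls succeed, the new value is within $2\eta$ of $\check p_l$. Every unlisted coordinate therefore rounds to $\bar p_l$. A union bound over the calls completes the proof. ∎

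### B.2. Proof of Lemma 3.2

Keep the first two coordinates and all zero blocks unchanged. Let $a^2:=1-4^{-\rho}$ with $a>0$. For a control block $v_J$ of length $\ell$, take an independent sequence of uniform unit vectors from the seed. Let $\theta$ be the first one with $\theta^\top v_J\ge a|v_J|$, and set
$$\hat v_J:=\frac{|v_J|^2}{\theta^\top v_J}\,\theta .$$
The spherical cap has measure $\pi_\ell=(1-a^2)^{\ell/2+o(\ell)}=2^{-\rho\ell+o(\ell)}$. The index of $\theta$ exceeds $\lceil\ell/\pi_\ell\rceil$ with probability at most $e^{-\ell}$. Storing the index and the scale factor for each block proves (a).

The error $N_J$ is orthogonal to $v_J$, and $|N_J|^2\le(a^{-2}-1)|v_J|^2=x|v_J|^2$. Given their lengths, the $N_J$ are independent and have uniform directions in $v_J^\perp$. They therefore have conditional mean zero and conditional covariance at most $x|v_J|^2I/(\ell-1)$. This proves (b).

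For (c), condition on the lengths. Since $\operatorname{tr}A_{JJ}\le\ell$, the conditional mean of $\hat v^\top\Sigma\hat v$ is at most $v^\top\Sigma v+x|\Pi v|^2+o(1)$. This quadratic form is an $O(1)$-Lipschitz function of the directions. The Poincaré inequality on a product of spheres bounds its conditional variance by $O(k/d)$. ∎

### B.3. Proof of Theorem 2.2

There are $(\log t)^{O(1)}$ reads and quantizations, so all of them succeed with probability $1-o(1)$. Rounding the stored sums and scale factors contributes $\exp(-\Omega(\log^3t))$. We may therefore analyze the ideal procedure in which every read is exact.

In that procedure, the $Q_j$ are independent of the observations averaged in Stages 3 and 4. Stage 3 averages $(1-o(1))t$ observations. The quantized vectors occupy $(b+o(1))d$ bits, and everything else occupies $o(d)$ bits.

**Pilots.** Let $\bar p_1,\bar p_2$ be independent copies of $p_1,p_2\in\{p_D,p_Y\}$. By (2),
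$$\bar p_1^\top\Sigma\bar p_2-p_1^\top\Sigma p_2=(\bar p_1-p_1)^\top\Sigma(\bar p_2-p_2).\tag{14}$$
By Lemma 3.1, the right side has second moment at most $t^{-2+8\nu}\|A\|_F^2=O(t^{-1-2\nu})$. Also $\mathbb E|\bar p_1-p_1|^2\le t^{-6\nu}$.

By (3), the pilot sweeps have variance $t^{-1+o(1)}$. Hence $\tau_0$, $\hat\sigma_D^2$ and $\sigma_0^2$ have errors $O_P(t^{-1/3})$, and
$$|\bar p-p_D|+|\bar q-q|=o_P(1),\qquad \operatorname{tr}(Q^\circ\Sigma)=(\tau-\tau_0)\sigma_D^2+o_P(t^{-1/2}).\tag{15}$$

Condition on Stages 1 and 2. We work on the event, of probability $1-o(1)$, that the copies and pilots are bounded and the variance pilots are bounded away from zero. The $Q_j$ are then i.i.d. with bounded nuclear norm. Write $\mathbb E_\omega$ for expectation over their randomness.

**The correction sweep.** Split the matrix of Stage 4 as
$$\Big(\mathbb E_\omega Q-\frac1K\sum_jQ_j\Big)+\big(Q^\circ-\mathbb E_\omega Q\big).$$
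For the first part, independence of the rounds shows that each variance in (3) has expectation $O(1/K)$. Its contribution to (3) is
$$O\Big(\frac{k^2}{Kn_1}\Big)=O\Big(\frac{\log t}{kt}\Big)=o(1/t).$$

The second part vanishes for the product scheme. For the square scheme, it is a bounded multiple of a difference of two quantization covariances. Its squared Frobenius norm is thus $O(k/d)$ by Lemma 3.2(b). We use this scheme only for Gaussian laws, where $\operatorname{Var}(Z^\top CZ)\le2\kappa^2\|C\|_F^2$. Its contribution is again $o(1/t)$.

It follows that
$$\Theta_1+\Theta_2=\operatorname{tr}(Q^\circ\Sigma)+\mathsf W+o_P(t^{-1/2}),\qquad \mathsf W:=\Theta_1-\frac1K\sum_j\operatorname{tr}(Q_j\Sigma).\tag{16}$$
Since $(\tau_0-\tau)(1-\sigma_D^2/\hat\sigma_D^2)=O_P(t^{-2/3})$, equations (15) and (16) give
$$\hat\tau-\tau=\mathsf W/\hat\sigma_D^2+o_P(t^{-1/2}).$$

**Normality.** Given the $Q_j$, the variable $\mathsf W$ is an average of independent centered terms. They have bounded fourth moments, by the eighth-moment assumption. By the law of large numbers over rounds, their average variance is
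$$s^2:=\frac1K\sum_j\operatorname{Var}_Z(Z^\top Q_jZ)=\mathbb E_\omega\operatorname{Var}_Z(Z^\top QZ)+o_P(1).$$
The variance is convex in $Q$. Together with (15) and the bound on $Q^\circ-\mathbb E_\omega Q$, this gives $s^2\ge\mathbb E[\tilde D^2\epsilon^2]-o_P(1)$.

Lyapunov's theorem now yields $\sqrt t\,\mathsf W/s\Rightarrow N(0,1)$, and Chebyshev's inequality gives $\hat s^2-s^2=o_P(1)$. This proves the central limit theorem for $\hat\tau$ and the lower bound on $\hat v$. It remains to bound $s^2$ from above.

**Proof of (a).** Use the product scheme, and put $x:=1/(2^b-1)$. Let $C_1,C_2$ be the two quantization covariances. Then
$$\mathbb E_\omega\mathbb E_Z(Z^\top QZ)^2=\mathbb E_Z\Big[\big((\bar p^\top Z)^2+Z^\top C_1Z\big)\big((\bar q^\top Z)^2+Z^\top C_2Z\big)\Big].$$
The moment assumption gives $\|Z^\top C_iZ\|_2\le4\kappa\operatorname{tr}C_i\le Cx$, where $C$ depends only on $\kappa$. Therefore $s^2\le\mathbb E[\tilde D^2\epsilon^2]+C(x+x^2)+o_P(1)$. Since $\mathbb E[\tilde D^2\epsilon^2]\ge\kappa^{-2}$, this proves (a).

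**Proof of (b).** For a Gaussian law, the product scheme has
$$\operatorname{Var}_Z(Z^\top QZ)=(\hat p^\top\Sigma\hat p)(\hat q^\top\Sigma\hat q)+(\hat p^\top\Sigma\hat q)^2 .$$
Since $p_D^\top\Sigma q=0$, the last term is $o_P(1)$ by (15) and Lemma 3.2(b). Lemma 3.2(c) and boundedness give
$$s^2\le\sigma_D^2\sigma^2\Big(1+\frac r{2^b-1}\Big)^2+o_P(1).$$

For the square scheme, $v_\pm^\top\Sigma v_\pm=1+o_P(1)$, and so $\hat v_\pm^\top\Sigma\hat v_\pm\le\alpha_\pm+o_P(1)$. Using $\operatorname{Var}((v^\top Z)^2)=2(v^\top\Sigma v)^2$, we obtain
$$s^2\le\frac{\sigma_D^2\sigma^2}2\sum_\pm\frac{\alpha_\pm^2}{\pi_\pm}+o_P(1)=\frac{\sigma_D^2\sigma^2}2(\alpha_++\alpha_-)^2+o_P(1).$$
The parallelogram identity gives $|\Pi v_+|^2+|\Pi v_-|^2\le2r+o_P(1)$. Hence
$$s^2\le2\sigma_D^2\sigma^2\Big(1+\frac r{4^b-1}\Big)^2+o_P(1).$$
For Gaussian laws, $v^*=\sigma^2/\sigma_D^2$. Choosing the scheme with the smaller bound proves (b).

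**Proof of (c).** Replace $Q^\circ$ by $(\bar p_Y-\tau_0\bar p_D)\odot\bar q$. In each round, quantize $\bar q$ at rate $b$ and set $Q:=\hat q\hat q^\top$. Output $\hat\sigma^2:=\Theta_1+\Theta_2$ and $\hat v:=\hat s^2$. By (14),
$$\operatorname{tr}(Q^\circ\Sigma)=\sigma^2+(\tau_0-\tau)^2\sigma_D^2+o_P(t^{-1/2})=\sigma^2+o_P(t^{-1/2}).$$
Also $\|Q^\circ-\mathbb E_\omega Q\|_F^2=O_P(t^{-6\nu}+k/d)$, so (16) holds as before. Convexity and Lemma 3.2(c) give
$$2\sigma^4-o_P(1)\le s^2\le2\Big(\sigma^2+\frac{|\beta|^2}{4^b-1}\Big)^2+o_P(1).$$
The normality argument above applies unchanged, and $|\beta|^2\le r\sigma^2$ gives the stated variance bound. ∎
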